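# On the number of points in the multiplier rule for approximate minimizers with variable ordering structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplier rule of Soleimani and Tammer for an $\varepsilon k^0$-minimizer provides a separate point for each ordering cone. We study how many points are needed. We consider Lipschitz objectives from $\mathbb R^n$ into a Banach space $Y$, convex ordering cones containing a common ball about $k^0$, normalized multipliers from the dual cones, and the limiting subdifferential. Finitely many points suffice for every such problem if and only if $Y$ is reflexive. Their number is bounded in terms of $n$, $Y$ and $\varepsilon$ if and only if $Y$ is superreflexive. For one variable and an infinite-dimensional Hilbert space, the logarithm of the worst-case number is of order $\varepsilon^{-1/2}$, up to a factor $\log(1/\varepsilon)$. For $m$ objectives and at least three variables, the worst-case number is of exact order $\varepsilon^{-(m-1)/2}$.

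**Keywords:** Vector optimization, variable ordering structure, approximate minimizer, multiplier rule, superreflexivity.

**MSC(2020):** Primary: 90C29; Secondary: 90C46, 49J52, 46B10.

## 1. Introduction and preliminaries

This paper determines how far the optimality condition for approximate minimizers in [16] can be made independent of the ordering cone. An $\varepsilon k^0$-minimizer of $f$ on $\Omega$ is a single point that is approximately optimal for all the cones $C(f(\omega))$, $\omega\in\Omega$, at once. Soleimani and Tammer [16, Theorem 4.8] obtain, for each $\omega$, a point $x_\omega$ and a multiplier $v_\omega$ with

$$0\in\partial(v_\omega\circ f)(x_\omega)+N(x_\omega;\Omega)+\sqrt\varepsilon\,B_{X^*}.\tag{1.1}$$

The hypothesis concerns one point, whereas the conclusion involves a whole family. We ask whether one point, or finitely many, could be used instead.

Variational principles and necessary conditions for approximate solutions under variable orderings were developed further by Bao et al. [1, 2] and Durea et al. [4]. Georgiev [8] and Topalova and Zlateva [17] studied variational principles for families of functions. Papadimitriou and Yannakakis [14] and Bazgan et al. [3] constructed small sets of points that approximate objective values in multiobjective problems. To our knowledge, the number of points needed in (1.1) has not been studied.

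In Section 2 we define a *certificate* as a set containing a suitable $x_\omega$ for every $\omega$, where $v_\omega$ may be any normalized element of the dual cone. An example shows that the narrower choice of multipliers in [16] can force a continuum of points. In Section 3 we prove, under assumptions (A) and (B) below, that finite certificates characterize reflexivity of $Y$ and that certificates of bounded size characterize superreflexivity. Sections 4 and 5 contain the quantitative bounds. All upper bounds use points within $11\sqrt\varepsilon$ of the approximate minimizer. All lower bounds hold without constraints and wherever the points are placed.

We write $B_Y$ for the closed unit ball of $Y$, $|\cdot|$ for the Euclidean norm, and $d_\Omega$ for the distance to $\Omega$. The symbols $\partial$ and $N$ denote the limiting subdifferential and normal cone. On $\mathbb R^n$, both subdifferentials named as examples in [16] coincide with $\partial$. For Lipschitz functions $g,h$ on $\mathbb R^n$ we use the following facts; see [12].

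- **(S1)** The graph of $\partial h$ is closed. The set $\partial h(x)$ contains the derivative if it exists, and contains $0$ if $x$ is a local minimizer.
- **(S2)** $\partial(g+h)(x)\subset\partial g(x)+\partial h(x)$. Subgradients of an $L$-Lipschitz function have norm at most $L$. For closed $\Omega$ and $x\in\Omega$, $\partial d_\Omega(x)\subset N(x;\Omega)$.
- **(S3)** If the *slope* $\limsup_{x'\to x}(h(x)-h(x'))/|x-x'|$ is at least $s$ throughout an open set, then all subgradients of $h$ on that set have norm at least $s$.

Property (S3) is immediate for Fréchet subgradients and passes to their limits.

For $0<\theta\le1$, a *$\theta$-ladder* in a Banach space $E$ is a finite or infinite sequence of pairs $(u_i,w_i)\in B_E\times B_{E^*}$ such that

$$w_j(u_i)=\theta\quad(j\le i),\qquad w_j(u_i)=0\quad(j>i).$$

**Theorem 1.1** (James [9, 10], Enflo [6]). *Let $E$ be a Banach space.*

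(a) *If $E$ is not reflexive, it has an infinite $\frac12$-ladder.*

(b) *If $E$ is not superreflexive, it has $\frac12$-ladders of every finite length.*

(c) *$E$ is superreflexive if and only if it has an equivalent uniformly convex norm.*

Reflexivity and superreflexivity both pass to duals and to finite direct sums.

## 2. Certificates for approximate minimizers of vector optimization problems with variable ordering structures

We work under two assumptions.

**(A)** $X=\mathbb R^n$, $Y$ is a real Banach space of dimension at least two, $\Omega\subset X$ is closed, $f:X\to Y$ is $1$-Lipschitz, and $0<\varepsilon<1$.

**(B)** $k^0\in Y$, and for every $y\in Y$ the set $C(y)$ is a closed, convex, pointed cone containing $k^0+B_Y$.

**Definition 2.1** ([16, Definition 2.3]). A point $\bar x\in\Omega$ is an *$\varepsilon k^0$-minimizer* if

$$\big(f(\bar x)-\varepsilon k^0-(C(f(\omega))\setminus\{0\})\big)\cap f(\Omega)=\emptyset\quad\text{for all }\omega\in\Omega.$$

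By a *problem* we mean data satisfying (A) and (B), together with such a point $\bar x$.

The normalized multipliers belonging to $\omega$ form the set

$$V_\omega=\{v\in Y^*\mid v\ge0\text{ on }C(f(\omega)),\ v(k^0)=1\}.$$

By (B), this is a nonempty, convex, weak\* compact subset of $B_{Y^*}$ that generates the dual cone. Moreover,

$$\max_{v\in V_\omega}v(f(x)-f(\bar x))\ge-\varepsilon\qquad(x,\omega\in\Omega).\tag{2.1}$$

Otherwise every $v\in V_\omega$ would be positive at $f(\bar x)-\varepsilon k^0-f(x)$, and this vector would lie in $C(f(\omega))\setminus\{0\}$.

**Definition 2.2.** A point $x\in\Omega$ *serves* $\omega$ if

$$0\in\partial(v\circ f)(x)+N(x;\Omega)+\sqrt\varepsilon\,B_{X^*}\quad\text{for some }v\in V_\omega.$$

A *certificate* is a subset of $\Omega$ that contains, for each $\omega\in\Omega$, a point serving $\omega$. We denote by $K_n(Y,\varepsilon)\in\mathbb N\cup\{\infty\}$ the supremum, over all problems, of the least size of a certificate.

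In [16], $v_\omega$ is also required to be a subgradient at $f(x_\omega)$ of the separating functional, which under (B) is

$$\xi_\omega(z)=\max_{v\in V_\omega}v(z-f(\bar x)).$$

Such subgradients lie in $V_\omega$, so our lower bounds apply to that form of the rule as well. The next example shows that this form has no finite version, even for one variable and three objectives.

**Example 2.3.** Let $\varepsilon<1/144$, $\Omega=\mathbb R$, $Y=\mathbb R^3$, $k^0=(0,0,3)$ and $\bar x=0$. With $x_\pm=\max\{\pm x,0\}$ and $\varphi(x)=\min\{x_+,\varepsilon\}$, put

$$f(x)=\tfrac14\big(\varphi(x),\,(x-\varepsilon)_+,\,x_--3\varphi(x)\big),\qquad C_t=\{z\mid z_3\ge|z_1|+|z_2-tz_1|\}.$$

Let $C(y)=C_{1/(1+|y_2|)}$. Every $t\in(0,1]$ occurs on $f(\Omega)$. The multipliers for $C_t$ are $v=\frac13(\alpha-t\beta,\beta,1)$ with $|\alpha|,|\beta|\le1$, and the separating functional is

$$\xi(z)=\tfrac13(z_3+|z_1|+|z_2-tz_1|).$$

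Assumptions (A) and (B) hold. Since $\xi\circ f\ge-\varepsilon/6$, the point $0$ is an $\varepsilon k^0$-minimizer.

The derivative of $12\,v\circ f$ equals $-1$ on $(-\infty,0)$, is at most $-1$ on $(0,\varepsilon)$, and equals $\beta$ on $(\varepsilon,\infty)$. If $x\ge\varepsilon$, $x\ne(1+t)\varepsilon$ and $v\in\partial\xi(f(x))$, then $\beta=\operatorname{sign}(x-(1+t)\varepsilon)$. Hence (1.1) with $v_\omega\in\partial\xi(f(x_\omega))$ forces $x_\omega=(1+t)\varepsilon$, and a continuum of points is needed.

All our lower bounds for certificates come from the following lemma.

**Lemma 2.4.** *Let $g:\mathbb R^n\to Y$ be unbounded and $L$-Lipschitz, let $e\in Y$, and let $J$ be nonempty and at most countable. For $j\in J$, let $x_j\in\mathbb R^n$ be distinct points, and let $v_j\in Y^*$ satisfy $v_j(e)=1$ and $\|v_j\|\le\kappa$. Suppose that the functions $v_j\circ g$ have a common lower bound, and that $v_j\circ g$ has slope at least $s>0$ at every point other than $x_j$.*

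*If $\sqrt\varepsilon<s/(4\kappa L)$, there is a problem with $\Omega=\mathbb R^n$ all of whose certificates have at least $|J|$ points.*

*Proof.* Put $k^0=2\kappa e$, $v_j'=v_j/(2\kappa)$, $\bar x=0$ and $f(x)=\frac\rho L\,g(x/\rho)$. Choose $\rho>0$ so small that

$$v_j'(f(x)-f(0))\ge-\varepsilon/2\quad\text{for all }x\text{ and }j.\tag{2.2}$$

Let $p:[0,\infty)\to\operatorname{conv}\{v_j'\}$ be a Lipschitz path through all the $v_j'$. Define

$$V(y)=\{v\mid v(k^0)=1,\ \|v-p(\|y-f(0)\|)\|\le\sqrt\varepsilon\},$$

$$C(y)=\{z\mid v(z)\ge0\text{ for all }v\in V(y)\}.$$

Since $s\le\kappa L$, we have $\sqrt\varepsilon<1/4$. Thus $V(y)\subset B_{Y^*}$ and $k^0+B_Y\subset C(y)$. The set $V(y)$ spans $Y^*$, so $C(y)$ is pointed. It is also convex and weak\* compact, so by the bipolar theorem $V_\omega=V(f(\omega))$. Inequality (2.2) holds for all values of $p$, which makes $0$ an $\varepsilon k^0$-minimizer.

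As $f$ is continuous and unbounded, each $v_j'$ is the centre of some $V_{\omega_j}$. Let $v\in V_{\omega_j}$ and $x\ne\rho x_j$. By (S2) and (S3), every element of $\partial(v\circ f)(x)$ has norm at least

$$\frac{s}{2\kappa L}-\sqrt\varepsilon>\sqrt\varepsilon.$$

So only $\rho x_j$ can serve $\omega_j$. $\square$

In this construction $V(y)$ depends on $y$ in a Lipschitz way. The lower bounds therefore do not rely on discontinuities of the ordering map.

For the upper bounds we remove the constraint by an exact penalty. Given a problem, translate so that $\bar x=0$, and set

$$Z=Y\oplus_2\mathbb R,\qquad F=\tfrac13\big(f-f(0),\,2d_\Omega\big),\qquad W_\omega=\{\tfrac12(v,1)\mid v\in V_\omega\},$$

$$\delta=\sqrt\varepsilon/6,\qquad R=66\,\delta=11\sqrt\varepsilon.$$

Then $F$ is $1$-Lipschitz, $F(0)=0$, and $W_\omega$ is a convex subset of $B_{Z^*}$. For $w\in Z^*$, call $x\in\mathbb R^n$ *$w$-critical* if $\partial(w\circ F)(x)$ has an element of norm at most $\delta$. By (S1), the $w$-critical points form a closed set. We keep this notation from now on.

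**Lemma 2.5.** *Let $x\in\mathbb R^n$ and $\omega\in\Omega$.*

(a) *Some $w\in W_\omega$ satisfies $w(F(x))\ge-6\delta^2$.*

(b) *If $x$ is $w$-critical for some $w\in W_\omega$, then $x\in\Omega$ and $x$ serves $\omega$.*

*Proof.* For $w=\frac12(v,1)$ we have $6\,w\circ F=v\circ(f-f(0))+2d_\Omega$. This function decreases at rate at least $1$ along the segment from $x$ to a nearest point of $\Omega$. Applying (2.1) at that nearest point gives (a). By (S3) and $\sqrt\varepsilon<1$, no point outside $\Omega$ is $w$-critical. For $x\in\Omega$, (b) follows from (S2). $\square$

## 3. Finite certificates and reflexivity

The sets $W_\omega$ are arbitrary convex sets, and we first represent them by points of one fixed convex set. Let $a_1,\dots,a_q$ be a $\delta^2$-net of the ball $RB_X$, depending only on $n$ and $\varepsilon$. Give $E=(Z^*)^q$ the maximum norm, and put

$$\mathcal W=\{\mathbf w=(w_1,\dots,w_q)\in B_E\mid w_l(F(a_l))\ge-6\delta^2\text{ for all }l\}.$$

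This set is closed, bounded and convex. By Lemma 2.5(a), for each $\omega$ we can choose $\mathbf w_\omega\in\mathcal W$ with all components in $W_\omega$.

**Lemma 3.1.** *For each $\mathbf w\in\mathcal W$ there are a point $x$ with $|x|<R$ and a convex combination $w=\sum_l\alpha_lw_l$ such that*

$$w(F(x')-F(x))\ge-\tfrac\delta4|x'-x|\quad\text{for all }x'\text{ near }x.\tag{3.1}$$

*Proof.* Choose $\sigma>0$ with $\sigma\log q\le\delta^2$, and let

$$G(x)=\sigma\log\sum_l\exp\big(w_l(F(x))/\sigma\big).$$

Then $G(0)\le\delta^2$, and $G\ge\max_lw_l\circ F\ge-7\delta^2$ on $RB_X$. Since $\delta R/8>8\delta^2$, the function $G+\frac\delta8|\cdot|$ attains its minimum over $RB_X$ at an interior point $x$. Hence $G(x')-G(x)\ge-\frac\delta8|x'-x|$ near $x$.

Take $\alpha_l$ proportional to $\exp(w_l(F(x))/\sigma)$. Since $G$ is a smooth function of the Lipschitz functions $w_l\circ F$,

$$G(x')-G(x)=w(F(x')-F(x))+o(|x'-x|).$$

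This gives (3.1). $\square$

Taking $\mathbf w=\mathbf w_\omega$ and using (S1) and (S2), we see that every $\omega$ is served by some point, for any Banach space $Y$. When $Y$ is reflexive, one point serves a whole weak neighbourhood.

**Lemma 3.2.** *Let $Y$ be reflexive. There is an integer $p=p(n,\varepsilon)$ with the following property. For each $\mathbf w\in\mathcal W$ there are $x\in RB_X$ and $\phi_1,\dots,\phi_p\in B_{E^*}$ such that $x$ serves every $\omega$ with*

$$\phi_s(\mathbf w_\omega-\mathbf w)>-\delta/4\qquad(s=1,\dots,p).\tag{3.2}$$

*Proof.* Let $z_1,\dots,z_p$ be a $\delta/4$-net of the unit sphere of $X$. Take $x$, $\alpha_l$ and $w$ from Lemma 3.1. Since $Z$ is reflexive, there is a sequence $r_k\downarrow0$ such that, for each $s$,

$$\frac{F(x+r_kz_s)-F(x)}{r_k}\rightharpoonup y_s\in B_Z.$$

By (3.1), $w(y_s)\ge-\delta/4$. Define $\phi_s(\mathbf w')=\sum_l\alpha_lw_l'(y_s)$.

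Suppose that (3.2) holds, and put $w'=\sum_l\alpha_l(\mathbf w_\omega)_l\in W_\omega$. Then $w'(y_s)>-\delta/2$ for all $s$. For large $k$, the net property gives

$$w'(F(x')-F(x))>-\tfrac34\delta r_k\quad\text{whenever }|x'-x|=r_k.$$

Hence $w'\circ F+\delta|\cdot-x|$ attains its minimum over $x+r_kB_X$ at an interior point $x_k$. By (S1) and (S2), $x_k$ is $w'$-critical. The limit $x$ of these points is $w'$-critical too, and Lemma 2.5(b) applies. $\square$

In the other direction, every ladder produces a problem with large certificates. Fix $e\in Y$ and $e^*\in Y^*$ with $\|e\|=\|e^*\|=e^*(e)=1$, and let $Y_0=\ker e^*$.

**Lemma 3.3.** *If $Y_0$ has a $\theta$-ladder of length $\ell\le\infty$ and $\sqrt\varepsilon<\theta/72$, then there is a problem with $\Omega=\mathbb R^n$ all of whose certificates have at least $\ell$ points.*

*Proof.* Let $(u_i,w_i)$ be the ladder, and put

$$v_j(y)=w_j(y-e^*(y)e)+e^*(y),\qquad t_i=1-1/i.$$

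Then $\|v_j\|\le3$ and $v_j(e)=1$. Let $\gamma:\mathbb R\to Y$ be the Lipschitz curve with $\gamma(0)=0$ whose derivative is

- $-\frac\theta2e$ on $(-\infty,0)$,
- $u_i-\frac\theta2e$ on $(t_i,t_{i+1})$, for each index $i$ of the ladder,
- $\frac\theta2e$ to the right of all these intervals.

The ladder relations give $v_j(\gamma(t))=\frac\theta2(|t-t_j|-t_j)$.

For $(t,x')\in\mathbb R\times\mathbb R^{n-1}$ put $g(t,x')=\gamma(t)+|x'|e$. Lemma 2.4 applies with $x_j=(t_j,0)$, $\kappa=L=3$ and $s=\theta/2$. $\square$

We can now prove the main result of this section.

**Theorem 3.4.** *Fix $n\ge1$ and a Banach space $Y$ of dimension at least two, and consider problems satisfying (A) and (B).*

(a) *Every problem, for every $\varepsilon\in(0,1)$, has a finite certificate if and only if $Y$ is reflexive.*

(b) *$K_n(Y,\varepsilon)<\infty$ for every $\varepsilon\in(0,1)$ if and only if $Y$ is superreflexive.*

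*In both parts, if the condition on $Y$ fails, then the conclusion fails for every $\varepsilon<144^{-2}$.*

*Proof.* If $Y$ is not reflexive, or not superreflexive, then the same is true of $Y_0$. Theorem 1.1 and Lemma 3.3 with $\theta=\frac12$ give both negative assertions.

Let $Y$ be reflexive. Then $\mathcal W$ is weakly compact. For each $\mathbf w\in\mathcal W$, Lemma 3.2 gives a weakly open neighbourhood of $\mathbf w$ and a point serving all $\omega$ whose $\mathbf w_\omega$ lies in it. A finite subcover yields a finite certificate.

Let $Y$ be superreflexive. Then $E$ has an equivalent uniformly convex norm $\|\cdot\|_1$, which we scale to be at most $1$ on $B_E$. There is $\beta>0$, depending only on $Y$, $n$ and $\varepsilon$, such that

$$\Big\|\frac{\mathbf w+\mathbf w'}2\Big\|_1\le\max\{\|\mathbf w\|_1,\|\mathbf w'\|_1\}-\beta\tag{3.3}$$

whenever $\mathbf w,\mathbf w'\in B_E$ and $\|\mathbf w-\mathbf w'\|\ge\delta/4$.

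Let $\mathcal U\subset\mathcal W$ be nonempty, closed and convex, and let $\mathbf w$ minimize $\|\cdot\|_1$ on $\mathcal U$. The point given by Lemma 3.2 for $\mathbf w$ serves all $\omega$ with $\mathbf w_\omega\in\mathcal U$, except possibly those for which $\mathbf w_\omega$ lies in one of the $p$ closed convex sets

$$\mathcal U_s=\{\mathbf w'\in\mathcal U\mid\phi_s(\mathbf w'-\mathbf w)\le-\delta/4\}.$$

For $\mathbf w'\in\mathcal U_s$, the midpoint of $\mathbf w$ and $\mathbf w'$ lies in $\mathcal U$. So (3.3) gives $\|\mathbf w'\|_1\ge\|\mathbf w\|_1+\beta$.

Start from $\mathcal U=\mathcal W$ and repeat this step on every nonempty $\mathcal U_s$. The minimal norm rises by at least $\beta$ in each generation and never exceeds $1$. Hence $K_n(Y,\varepsilon)\le(p+1)^{1+1/\beta}$. $\square$

The last step is a branching form of the norm increment argument for the perceptron [13].

**Remark 3.5.** Finite ladders give objectives with finite-dimensional range. The negative half of (b) therefore holds within the class of strongly compactly Lipschitz maps mentioned in [16]. Part (a) concerns the class of all Lipschitz maps.

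**Remark 3.6.** The assumption $\dim X<\infty$ cannot be dropped. Let $X=\ell_2$, $Y=\ell_2\oplus_2\mathbb R$, $g(x)=(x,\sqrt{1+\|x\|^2})$ and $v_j=(e_j,1)$. The functions $v_j\circ g$ are smooth and nonnegative, and at every point their gradients are at mutual distance $\sqrt2$. For small $\varepsilon$, the construction in Lemma 2.4 gives a problem in which no point serves two of the $\omega_j$.

## 4. Size of certificates for one variable and a Hilbert image space

In this section $n=1$ and $Y$ is a Hilbert space. We identify $Z^*$ with $Z$. The curve $F$ is differentiable almost everywhere and is the integral of its derivative.

The longest $\theta$-ladder in an infinite-dimensional Hilbert space has length $\exp(\Theta(1/\theta))$ as $\theta\to0$; see [11], and [7] for the version with a margin. This does not by itself bound the size of certificates, because $\langle w,F'\rangle$ may change sign arbitrarily often. We show that repeated sign changes cost at most a logarithmic factor in the exponent.

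Put $\nu=\lceil16/\delta^2\rceil$. We use Maurey's sampling argument [15]: the mean of a random vector in $B_Z$ is within $\nu^{-1/2}\le\delta/4$ of the average of some $\nu$ of its values. Indeed, the expected squared error of $\nu$ independent samples is at most $1/\nu$.

**Lemma 4.1.** *Let $F$ be differentiable at $s$ and $t$, where $s<t$. There is a set of at most $(16\nu^3)^{1+4/\delta}$ points of $[s,t]$ that contains a $w$-critical point for every $w\in B_Z$ with*

$$\langle w,F'(s)\rangle<0<\langle w,F'(t)\rangle.\tag{4.1}$$

*Proof.* **Step 1: discretization.** For $w$ satisfying (4.1), let $S_w$ be the compact set of $w$-critical points in $[s,t]$. It is nonempty because $w\circ F$ has an interior minimizer. By the finite intersection property in a finite power of $[s,t]$, it suffices to treat a finite set $A_0$ of such vectors.

For $A\subset A_0$, let $\tau(A)$ be the least size of a set meeting every $S_w$ with $w\in A$. The function $\tau$ is monotone and subadditive. We must bound $\tau(A_0)$.

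Choose differentiability points $s=t_0<\dots<t_T=t$ so closely spaced that, for each $l$, the sets $S_w$ meeting $[t_l,t_{l+1}]$ have a common point. This is possible by Lebesgue's covering lemma, since there are finitely many sets and they are compact. Put $u_l=F'(t_l)$. Then

$$\tau\{w\in A_0\mid|\langle w,u_l\rangle|\le\delta\}\le1,\qquad \tau\{w\in A_0\mid\langle w,u_l\rangle<0\le\langle w,u_{l+1}\rangle\}\le1.\tag{4.2}$$

For the first set, $t_l\in S_w$. For the second, either $t_{l+1}\in S_w$ or $w\circ F$ has a local minimizer in $(t_l,t_{l+1})$.

**Step 2: a potential.** A *state* is a triple $(A,i,j)$ with $\emptyset\ne A\subset A_0$, $i<j$, and

$$\langle w,u_i\rangle<0\le\langle w,u_j\rangle\quad\text{for all }w\in A.$$

Its *potential* is $\|a\|^2+\|b\|^2\in[0,2]$, where $a$ and $b$ are the points of least norm in $\operatorname{conv}\{u_i,\dots,u_j\}$ and $\operatorname{conv}A$. Every $a'$ in the first hull satisfies

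$$\|a'\|^2\ge\|a\|^2+\|a'-a\|^2,\tag{4.3}$$

and the same holds for $b$ and the second hull.

We claim that if $\tau(A)\ge16\nu^3$, then some state $(A',i',j')$ has $\tau(A')\ge\tau(A)/(16\nu^3)$ and potential larger by at least $\delta/2$. Starting from $(A_0,0,T)$, such a step can be taken at most $4/\delta$ times. So the claim implies the lemma.

**Step 3: a range of indices with few sign changes.** Split $[-1,1]$ into at most $\nu$ intervals of length at most $\delta/2$. By subadditivity, there is $A_1\subset A$ on which $\langle w,a\rangle$ varies by at most $\delta/2$ and for which

$$\tau_1:=\tau(A_1)\ge\tau(A)/\nu\ge16\nu^2.$$

Let $D_l=\{w\in A_1\mid\langle w,u_l\rangle<0\}$, so that $D_i=A_1$ and $D_j=\emptyset$.

Let $i'$ be the last index in $[i,j]$ with $\tau(D_{i'})\ge\tau_1/(4\nu)$. Let $j'$ be the first index after $i'$ with $\tau(D_{i'}\setminus D_{j'})\ge\tau_1/(16\nu^2)$. Both exist, and $j'\le j$. These choices and the second inequality in (4.2) give

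$$\tau(D_l)\le\frac{\tau_1}{4\nu}+1,\qquad\tau(D_{i'}\setminus D_l)\le\frac{\tau_1}{16\nu^2}+1\qquad(i'\le l\le j').\tag{4.4}$$

**Step 4: three candidate states.** Let $a'$ be the point of least norm in $\operatorname{conv}\{u_{i'},\dots,u_{j'}\}$. Choose $\nu$ of these vectors, with repetition, whose average $\bar u$ is within $\delta/4$ of $a'$. Define

$$A^+=\{w\in A_1\mid\langle w,u_l\rangle>\delta\text{ for all chosen }l\},$$

$$A^-=\{w\in D_{i'}\mid\langle w,u_l\rangle<-\delta\text{ for all chosen }l\}.$$

By (4.2), (4.4) and $2\nu\le\tau_1/(8\nu)$,

$$\tau(A^+)\ge\tau_1-\nu\Big(\frac{\tau_1}{4\nu}+2\Big)\ge\frac{\tau_1}2,\qquad\tau(A^-)\ge\frac{\tau_1}{4\nu}-\nu\Big(\frac{\tau_1}{16\nu^2}+2\Big)\ge\frac{\tau_1}{16\nu}.$$

Thus $(D_{i'}\setminus D_{j'},i',j')$, $(A^+,i,j)$ and $(A^-,i,j)$ are states, and each has $\tau$-value at least $\tau(A)/(16\nu^3)$.

Let $b^\pm$ be the point of least norm in $\operatorname{conv}A^\pm$. We have

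$$\langle b^+-b^-,\bar u\rangle\ge2\delta,\qquad|\langle b^+-b^-,a'-\bar u\rangle|\le\frac\delta2,\qquad|\langle b^+-b^-,a\rangle|\le\frac\delta2.$$

Consequently,

$$\delta\le\langle b^+-b^-,a'-a\rangle\le\|a'-a\|\,\big(\|b^+-b\|+\|b^--b\|\big).$$

One of the three norms on the right is at least $\sqrt{\delta/2}$. In the corresponding state, (4.3) raises one term of the potential by at least $\delta/2$, and the other term does not decrease. This proves the claim. $\square$

**Theorem 4.2.** *There are absolute constants $c_1,c_2,\varepsilon_0>0$ such that, for every infinite-dimensional Hilbert space $Y$ and every $\varepsilon<\varepsilon_0$,*

$$\exp\big(c_1\varepsilon^{-1/2}\big)\le K_1(Y,\varepsilon)\le\exp\big(c_2\,\varepsilon^{-1/2}\log(1/\varepsilon)\big).$$

*The upper bound also holds for Euclidean spaces $Y$, uniformly in their dimension.*

*Proof.* The mean of $F'$ on $(0,R)$ is $F(R)/R$. Choose a list $T^+$ of $\nu$ differentiability points in $(0,R)$ over which the average of $F'$ is within $\delta/4$ of this mean.

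Fix $\omega$. By Lemma 2.5(a), some $w\in W_\omega$ has $\langle w,F(R)/R\rangle\ge-\delta/11$. Hence $\langle w,F'(t)\rangle\ge-\delta$ for some $t\in T^+$. If $t$ does not serve $\omega$, then the interval $\{\langle w',F'(t)\rangle\mid w'\in W_\omega\}$ misses $[-\delta,\delta]$, and so it lies in $(\delta,\infty)$.

The same argument gives a list $T^-$ of $\nu$ points in $(-R,0)$, with the signs reversed. Therefore each $\omega$ is either served by a point of $T^-\cup T^+$, or there is a pair $(s,t)\in T^-\times T^+$ such that (4.1) holds on all of $W_\omega$. Lemmas 4.1 and 2.5(b) give

$$K_1(Y,\varepsilon)\le2\nu+\nu^2(16\nu^3)^{1+4/\delta},$$

which is the upper bound.

For the lower bound we use the standard dyadic factorization of the triangular matrix. Index orthonormal vectors of $Y_0$ by the dyadic intervals of $\{1,\dots,2^r\}$. Let $w_j$ be the sum of the vectors of the $r+1$ intervals containing $j$. Let $u_i$ be the sum over a partition of $\{1,\dots,i\}$ into at most $r+1$ dyadic intervals. After division by $\sqrt{r+1}$, these vectors form a $\frac1{r+1}$-ladder of length $2^r$. Lemma 3.3 gives $K_1(Y,\varepsilon)\ge2^r$ whenever $r+1<1/(72\sqrt\varepsilon)$. $\square$

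## 5. Size of certificates for finitely many objectives

Let $Y=\mathbb R^m$ with $m\ge2$. The multipliers lie in an affine space of dimension $m-1$, so a net argument gives certificates of size $O(\varepsilon^{-(m-1)/2})$. Stationarity in $n$ variables imposes only $n$ conditions on a multiplier, which suggests that far fewer points should suffice when $n$ is small. The next construction shows that this already fails for $n=3$. It draws an $(m-1)$-dimensional grid graph on finitely many half-planes, with the vertices placed along their common edge in reflected Gray code order.

**Lemma 5.1.** *Let $n\ge3$, $d=m-1$, $M\in\mathbb N$ and $J=\{0,\dots,M\}^d$. Put $v_j=(j/M,1)\in\mathbb R^m$ for $j\in J$. There are distinct points $x_j\in\mathbb R^n$ and an unbounded map $g:\mathbb R^n\to\mathbb R^m$, with Lipschitz constant bounded in terms of $m$ alone, such that each $v_j\circ g$ is bounded below and has slope at least $1/(4M)$ at every point other than $x_j$.*

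*Proof.* **Step 1: vertices.** Let $\lambda_k=(10M)^{-k}$, so that $M\sum_{l>k}\lambda_l\le\lambda_k/9$. For $i\in J$ put $\sigma_k(i)=(-1)^{i_1+\dots+i_{k-1}}$ and

$$x_i=\sum_{k=1}^d\sigma_k(i)\lambda_ki_k,\qquad P_i=\sum_{k=1}^d\lambda_k\Big(-i_ke_k+\frac{i_k^2}{2M}e_m\Big).$$

We regard $x_i$ as a point on the first coordinate axis of $\mathbb R^3\subset\mathbb R^n$.

Suppose that $i$ and $j$ first differ in coordinate $k$, and put $\Delta=\lambda_k|i_k-j_k|$. Then $|x_i-x_j|\ge7\Delta/9$ and $|P_i-P_j|\le20\Delta/9$. So the $x_i$ are distinct, and

$$|P_i-P_j|\le3|x_i-x_j|.\tag{5.1}$$

**Step 2: arcs.** Take $2d$ equally spaced half-planes in $\mathbb R^3$ bounded by the axis, labelled by $\{1,\dots,d\}\times\{0,1\}$. Whenever $i_k<M$, join $x_i$ to $x_{i+e_k}$ by the semicircle in the half-plane labelled $(k,\,i_k\bmod2)$. Let $\Gamma$ be the union of these arcs.

Passing from $i$ to $i+e_k$ reverses every sign $\sigma_l$ with $l>k$. Hence the arc runs from $c-\sigma_k(i)r$ to $c+\sigma_k(i)r$, where

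$$c=\sum_{l\le k}\sigma_l(i)\lambda_li_l+\tfrac12\sigma_k(i)\lambda_k,\qquad\tfrac7{18}\lambda_k\le r\le\tfrac{11}{18}\lambda_k.$$

On this arc, define $G$ by interpolating from $P_i$ to $P_{i+e_k}$ proportionally to arc length. The increment is

$$P_{i+e_k}-P_i=\lambda_k\Big(-e_k+\frac{2i_k+1}{2M}e_m\Big).\tag{5.2}$$

Its norm is at most $2\lambda_k$, so $G$ has speed at most $2$ along each arc.

**Step 3: the Lipschitz estimate.** Let $z$ and $z'$ lie on two arcs, possibly the same one.

Suppose first that the arcs have the same $k$ and the same $(i_1,\dots,i_k)$. Then they lie in one half-plane and have the same centre, orientation and increment. Write $(r,\vartheta)$ and $(r',\vartheta')$ for the polar coordinates of $z$ and $z'$ about the centre. By (5.1) and (5.2),

$$|G(z)-G(z')|\le3|r-r'|+\tfrac2\pi\lambda_k|\vartheta-\vartheta'|\le6|z-z'|.$$

In every other case, the distances of $z$ and $z'$ from the axis are at most $c_m|z-z'|$, where $c_m$ depends only on $m$. For different half-planes this follows from the angle between them. For the same half-plane, the two arcs have the same $k$ and their centres are at least $2\lambda_k$ apart. Indeed, either their indices first differ in coordinate $k$, and then by at least $2$, or they first differ in some coordinate $l<k$, and then the centres are at least $7\lambda_l/9$ apart. Thus $|z-z'|\ge7\lambda_k/9$, which exceeds both radii.

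A point of a semicircle at height $\eta$ is within arc length $\pi\eta/2$ of an endpoint. Move $z$ and $z'$ to such endpoints and apply (5.1). This bounds $|G(z)-G(z')|$ by a multiple of $|z-z'|$ depending only on $m$.

So $G$ is well defined and Lipschitz on $\Gamma$. Extend it coordinatewise to an $L_m$-Lipschitz map on $\mathbb R^n$, with $L_m$ depending only on $m$, and put

$$g=G+(1+\sqrt m\,L_m)\,d_\Gamma\,e_m.$$

**Step 4: slopes.** Let $h_j=v_j\circ g$, and note that $|v_j|\le\sqrt m$. Outside $\Gamma$, the function $h_j$ decreases at rate at least $1$ towards a nearest point of $\Gamma$. In particular $h_j\ge\min_\Gamma h_j+d_\Gamma$, so $h_j$ is bounded below and $g$ is unbounded.

Along the arc from $x_i$ to $x_{i+e_k}$, the function $h_j$ is affine in arc length. By (5.2) its increment is

$$\frac{\lambda_k}{2M}\big(2(i_k-j_k)+1\big).$$

The last factor is an odd integer, and the arc is shorter than $2\lambda_k$. So the slope at interior points of arcs is at least $1/(4M)$.

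At a vertex $x_i\ne x_j$, choose $k$ with $i_k\ne j_k$, and follow the arc that moves $i_k$ one step towards $j_k$. The same formula shows that $h_j$ decreases along it at rate at least $1/(4M)$. $\square$

**Theorem 5.2.** *For each $m\ge2$ there is $c(m)>0$ such that, for all $n\ge3$ and $0<\varepsilon<1$,*

$$c(m)\,\varepsilon^{-(m-1)/2}\le K_n(\mathbb R^m,\varepsilon)\le49^{m-1}\varepsilon^{-(m-1)/2}.$$

*The upper bound holds for every $n\ge1$.*

*Proof.* Lemmas 5.1 and 2.4 give $K_n(\mathbb R^m,\varepsilon)\ge(M+1)^{m-1}$ for every integer $M$ with $1\le M<c'(m)/\sqrt\varepsilon$, where $c'(m)>0$. The same inequality is trivial for $M=0$. Taking the largest admissible $M$ proves the lower bound.

For the upper bound, apply Lemma 3.1 to each $\mathbf w_\omega$. We obtain $x_\omega\in RB_X$ and $w_\omega\in W_\omega$ satisfying (3.1). By (S1) and (S2), $x_\omega$ is $w$-critical whenever $|w-w_\omega|\le\delta/2$.

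The vectors $w_\omega$ lie in the unit ball and in an affine space of dimension $m-1$. By volume comparison, a maximal $\delta/2$-separated subset of them has at most $(1+8/\delta)^{m-1}\le(49/\sqrt\varepsilon)^{m-1}$ elements. By Lemma 2.5(b), the corresponding points $x_\omega$ form a certificate. $\square$

**Remark 5.3.** We do not know whether the logarithm in Theorem 4.2 is necessary. We have not determined the growth of $K_n(\ell_2,\varepsilon)$ for $n\ge2$, or that of $K_n(\mathbb R^m,\varepsilon)$ for $n\le2$ and general $m$.
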